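# Batch Normalization Computes All Ruler-and-Gauge Maps and Orthogonalizes in Depth $n^2/d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization (BN) is usually described as a diagonal approximation of whitening. We ask what a stack of BN and linear layers can compute when its weights are chosen freely but independently of the batch, and how many layers it needs. First, we determine the class of computable maps. It consists exactly of the maps that have the symmetries of BN and whose entries are constructible with Hilbert's ruler and gauge. In particular, it does not contain symmetric whitening of three or more samples. Second, we prove that the least depth at which width $d$ orthogonalizes $n$ samples is $\Theta(n^2/d)$ throughout the range $2n\le d\le n^2/\mathrm{polylog}\,n$. Accuracy plays no role in this law: this depth suffices for a zero orthogonality gap, while a smaller constant multiple of it cannot improve well-conditioned inputs by more than a constant factor. Finally, sufficiently wide networks need only $O(\log\log n)$ layers, whereas bounded depth requires superpolynomial width.

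## 1. Introduction

Batch normalization was introduced as a cheap substitute for whitening: it rescales each feature and ignores correlations (Ioffe and Szegedy, 2015). Depth recovers part of what is ignored. With random weights, BN prevents rank collapse (Daneshmand et al., 2020), and linear BN networks of infinite width decorrelate the samples of a batch (Yang et al., 2019). Daneshmand, Joudaki and Bach (2021) give a finite-width version. Assuming a lower bound $\alpha$ on the singular values of all representations, they show that the orthogonality gap decays with depth down to $O(n/(\alpha\sqrt d))$, for batch size $n$ and width $d$. They interpret this as the cost-accuracy trade-off of an algorithm that approximates the whitening map $M\mapsto(MM^\top)^{-1/2}M$. Meterez et al. (2024) remove both the assumption and the error floor for square, Haar-orthogonal weights, reaching orthogonality in the limit of infinite depth.

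If BN is an algorithm, then the weights are its program, and these works analyze a random program. We ask what the best program can do. The instruction set looks poor. A neuron forms a linear combination with constant coefficients and divides it by its length. It cannot take an inner product or multiply two data-dependent quantities. Nevertheless, we prove that, subject to the evident symmetries,

$$\big\{\text{maps computed by linear BN networks}\big\}=\Big\{\text{maps built from }+,\ -,\ \times,\ \div,\ t\mapsto\sqrt{1+t^2}\Big\}.$$

These are the five operations that describe constructions with ruler and gauge (Hilbert, 1899).

The proof is efficient: each basic vector operation costs a constant number of neurons. This lets us determine the true cost of orthogonalization. For widths between linear and almost quadratic in the batch size,

$$\text{optimal depth}=\Theta\left(\frac{(\text{batch size})^2}{\text{width}}\right).$$

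The upper bound gives an exactly orthogonal output. The lower bound already holds for coarse approximation, and it covers every random initialization that is independent of the batch.

The closest earlier idea is due to Duong et al. (2023). Their recurrent circuit has fixed synapses and adaptive gains, and converges to symmetric whitening. They observe that $n(n+1)/2$ marginal variances determine a covariance matrix, and the same count drives our lower bound. Other orthogonalization methods take inner products as a primitive, including whitening layers (Huang et al., 2018, 2019) and randomized pairwise projections (Detherage and Shah, 2024). On expressive power, Giannou et al. (2023) study the trainable affine parameters of normalization layers, and Ni et al. (2024) show that linear layers with layer normalization can fit arbitrary finite labelings. These works do not identify the class of computable maps or give matching depth bounds.

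Our contributions are the following.

1. We characterize the maps computed by linear BN networks, and deduce that no such network computes symmetric whitening when $n\ge3$.
2. For every width $d\ge2n$, we find the optimal depth of orthogonalization up to a constant factor and an additive polylogarithmic term.
3. We show that depth $O(\log\log n)$ suffices at large width, and that no polynomial width allows bounded depth.

## 2. Preliminaries

### 2.1. Notations

Let $n\ge2$. The input is a matrix $X\in\mathbb R^{n\times n}$ whose columns are samples and whose rows $x_1,\dots,x_n$ are features. We use the recurrence and the orthogonality gap of Daneshmand et al. (2021):

$$H_0=X,\qquad H_{j+1}=\frac1{\sqrt d}BN(W_jH_j),\qquad BN(M)=\mathrm{diag}(MM^\top)^{-1/2}M,\tag{1}$$

$$V(H)=\Big\|\frac{H^\top H}{\|H\|_F^2}-\frac{I_n}{n}\Big\|_F .$$

A *network* of width $d$ and depth $\ell$ is a choice of $W_0\in\mathbb R^{d\times n}$ and $W_1,\dots,W_{\ell-1}\in\mathbb R^{d\times d}$ such that, for almost every (a.e.) $X$, no row of any $W_jH_j$ vanishes. The weights never depend on $X$. We identify functions of $X$ that agree a.e.

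Square inputs are no restriction for orthogonalization. If linearly independent samples have more than $n$ features, we multiply them by a Gaussian matrix with $n$ rows, which can be absorbed into $W_0$. The product has a density. Hence a guarantee for a.e. $X$ holds for *every* such batch with probability one.

We write $N(v)=v/\|v\|$ and $u_i=N(x_i)$. We also write $X=LQ$, where $L$ is lower triangular with positive diagonal and $Q$ is orthogonal. The rows $q_1,\dots,q_n$ of $Q$ are the Gram–Schmidt basis. Logarithms are in base 2.

### 2.2. Neurons as functions of the batch

A *neuron* is a row of some $BN(W_jH_j)$, viewed as a map from inputs to unit vectors in $\mathbb R^n$. Thus each neuron has the form $N(\sum_i\lambda_ib_i)$, where the $\lambda_i$ are constants and the $b_i$ belong to the previous layer.

Since $N(b)=b$ for unit vectors, a neuron can be copied to later layers. We therefore let a neuron read all earlier neurons, and we count the copies when bounding the width. A layer with fewer than $d$ neurons is padded with duplicates.

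## 3. The expressive power of normalization

### 3.1. A warm-up identity

Let $a,b$ be linearly independent unit vectors, and set $m=N(a+b)$. Then

$$N\Big(4\,N(a+4b+4m)-N(4a+b+4m)-3b\Big)=N\big(a-\langle a,b\rangle b\big).\tag{2}$$

To see this, let $r=\|a+b\|$, so that $\langle a,m\rangle=\langle b,m\rangle=r/2$ and $\langle a,b\rangle=r^2/2-1$. Both inner vectors have squared norm $25+20r+4r^2=(5+2r)^2$. The argument on the left of (2) is therefore

$$\frac{12m-6rb}{5+2r}=\frac{12}{r(5+2r)}\big(a-\langle a,b\rangle b\big).$$

So three layers perform one Gram–Schmidt update, using one spare neuron. Updating all remaining rows against each pivot in turn yields $Q$ in $3n-2$ layers of width at most $2n$.

The mechanism behind (2) is that a squared norm can be a perfect square, so that normalization acts as a division. This raises our two questions: what else can this mechanism compute, and can additional width replace the $n$ sequential pivots?

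### 3.2. Characterization

Call a real function of $X$ *constructible* if it is obtained from the entries of $X$ and real constants by finitely many applications of $+,-,\times,\div$ and $t\mapsto\sqrt{1+t^2}$, with all divisors nonzero a.e.

**Theorem 1.** *A map $f$ from inputs to unit row vectors in $\mathbb R^n$ is a neuron of some network if and only if the following hold.*

1. *$f(cXO)=f(X)O$ for all $c>0$, all orthogonal $O$, and all $X$ in an invariant set of full measure.*
2. *The entries of $f$ are constructible.*

For example, linear BN networks compute $BN(X^{-\top})$, which is matrix inversion up to row scaling. They also compute the linear attention map $BN(XX^\top X)$. On the other hand, the theorem excludes the very map that BN is meant to approximate.

**Corollary 2.** *The rows of $(XX^\top)^{-1/2}X$ are all neurons if and only if $n=2$.*

The obstruction is an irreducible cubic, as in the trisection of an angle. No amount of depth or width removes it. The diagonal approximation thus limits which orthogonal matrix a network can produce, although it does not limit the accuracy of orthogonality.

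### 3.3. Networks as vector programs

Theorem 1 and the depth bound of Section 4.1 rest on the same simulation. Fix orthonormal neurons $e_1,e_2$. A *program* is a branch-free list of instructions that act on scalars $s,t$ and on vectors $v,w\in e_1^\perp$. An instruction produces a real constant or one of

$$s+t,\quad st,\quad 1/s,\quad \sqrt{1+s^2},\quad v+w,\quad sv,\quad \langle v,w\rangle,\quad N(v).$$

We require that $1/0$ and $N(0)$ occur only for a null set of inputs. The *work* of a program is its number of instructions. Its *time* is the length of its longest chain of dependent instructions.

Neurons have unit length, so we store lengths as slopes. The *code* of a vector $v\perp e_1$ is $[v]=N(e_1+v)$, and the code of a scalar $s$ is $[s]=N(e_1+se_2)$.

**Lemma 3.** *The code of the result of any instruction can be computed from $e_1$, $e_2$ and the codes of its operands with $O(1)$ neurons. Hence a program of work $T$ and time $T'$ runs in $O(T')$ layers with $O(T)$ neurons, copies excluded. The constants do not depend on $n$.*

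## 4. The optimal depth of orthogonalization

### 4.1. A depth-width law

Let $\ell^*(n,d)$ be the least depth $\ell$ of a width-$d$ network with $V(H_\ell)=0$ for a.e. $X$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $d\ge2n$,*

$$\ell^*(n,d)\le C\Big(\frac{n^2}{d}+\log^Cn\Big).$$

The next theorem shows that giving up exactness saves at most a constant factor in the first term.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For each $n$ there is an input distribution $\mu$, which has a density and is supported on matrices of condition number at most $\sqrt3$, such that every network with $\ell d<n(n+1)/2$ obeys*

$$\mathbb E_{X\sim\mu}\big[V(H_\ell)\big]\ge\frac{c}{n^{3/2}}\sqrt{\frac{n(n+1)}2-\ell d}.$$

An input of condition number at most $\sqrt3$ already has $V(X)\le\sqrt{2/n}$. If $\ell d\le n^2/4$, the expected output gap is still at least $c/(2\sqrt n)$. Since $\mu$ does not depend on the weights, the bound also holds for random weights drawn independently of $X$.

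**Corollary 6.** *For $2n\le d\le n^2/\log^Cn$, we have $\ell^*(n,d)=\Theta(n^2/d)$.*

Gaussian weights behave differently at every depth. Given the previous layer, their neurons are i.i.d. copies of a random unit vector $b$, so

$$\mathbb E\big[V(H_\ell)^2\mid H_{\ell-1}\big]=\frac1d+\frac{d-1}{d}\big\|\mathbb E[bb^\top]\big\|_F^2-\frac1n\ \ge\ \frac{1-1/n}{d}.\tag{3}$$

The error floor in Daneshmand et al. (2021) is therefore caused by sampling the neurons independently. Their Gaussian approximation also becomes exact for the networks of Theorem 4: when $V(H_\ell)=0$ and $W_\ell$ is Gaussian, the entries of $W_\ell H_\ell$ are i.i.d. Gaussian.

### 4.2. Very wide networks

Extrapolating Corollary 6 would suggest bounded depth at quadratic width. This is false, although very large widths come close.

**Theorem 7.**

*(a) For $n\ge3$ and all $d$ sufficiently large in terms of $n$, we have $\ell^*(n,d)=O(\log\log n)$.*

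*(b) For every fixed $\ell$, the inequality $\ell^*(n,d)\le\ell$ forces $d\ge n^{\omega(1)}$ as $n\to\infty$.*

Part (a) is a bootstrap: once $k$ orthonormal neurons are available, a bounded number of layers produces $k^2$ of them. Table 1 compares these results with those for random weights.

| Weights | Width | Depth | Guarantee |
|---|---|---|---|
| Gaussian | any $d$ | any | $\mathbb E V^2\ge(1-1/n)/d$, by (3) |
| Haar (Meterez et al., 2024) | $n$ | $O\big(n^2(1+n\phi_0)\log(\phi_0/\varepsilon)\big)$ | expected isometry gap $\le\varepsilon$ |
| Optimal (Cor. 6) | $2n$ to $n^2/\log^Cn$ | $\Theta(n^2/d)$ | $V=0$ |
| Optimal (Thms. 4, 7b) | $n^2$ to $n^{O(1)}$ | $O(\log^Cn)$, and unbounded | $V=0$ |
| Optimal (Thm. 7a) | sufficiently large | $O(\log\log n)$ | $V=0$ |

**Table 1. Orthogonalization with random and optimal weights.** Here $\phi_0$ is the isometry gap of the input, as defined by Meterez et al.

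## 5. Discussion

Linear BN networks compute exactly the ruler-and-gauge maps with the right symmetries. Over almost the whole range from linear to quadratic width, they orthogonalize with $\Theta(n^2)$ neurons, however small the required gap.

These are statements about exact arithmetic and the operator in (1), which has no regularizing constant in its denominator. The wide constructions use Krylov bases and partial fractions, which can be badly conditioned. We report no experiments and make no claim about floating-point behavior or training.

Two cases remain open. For $n<d<2n$, performing $d-n$ updates (2) at a time gives depth $O(n^2/(d-n))$, but we do not know whether $\ell^*(n,n)$ is finite for $n\ge3$. We also do not know whether unlimited width permits a depth independent of $n$.

# Appendix

## A. Preliminaries

### A.1. Two planar networks

A network fed with two unit vectors stays in their span. We identify a plane containing that span with $\mathbb C$. The first lemma uses partial fractions to compute powers in bounded depth, an idea that Kung (1976) used for arithmetic circuits.

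**Lemma 8.** *For each integer $r$, there is a three-layer network that maps any unit vectors $a,b$ with $a\ne-b$ to $a(b/a)^r$.*

*Proof.* The first layer computes $m=N(a+b)$. Choose the complex coordinate so that $m=1$, $b=\zeta$ and $a=\bar\zeta$. The target is then $\zeta^{2r-1}$.

For real $\beta\ne\pm1$, we have $b+2\beta m+\beta^2a=(\zeta+\beta)^2/\zeta$. Its modulus is $|\zeta+\beta|^2=(\zeta+\beta)(1+\beta\zeta)/\zeta>0$. So the second layer can compute

$$M_\beta:=N(b+2\beta m+\beta^2a)=\frac{\zeta+\beta}{1+\beta\zeta}.$$

Put $K=|2r-1|$ and

$$R(\zeta)=\frac{\zeta^{2r-1+K}}{\prod_{j=2}^{K+1}(\zeta+j)(1+j\zeta)}.$$

This real rational function is bounded at infinity, and its only poles are the simple poles $-j$ and $-1/j$. It is therefore a real linear combination of $1=m$ and the functions $M_j,M_{1/j}$. On the unit circle, $R(\zeta)=\zeta^{2r-1}/\prod_j|\zeta+j|^2$. The third layer outputs $N(R(\zeta))=\zeta^{2r-1}$. ∎

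**Lemma 9.** *There is a four-layer network with $O(1)$ neurons, defined for all unit vectors $a,b$ including $a=\pm b$, such that $\langle a,b\rangle b$ is a fixed linear combination of its outputs.*

*Proof.* Write $b=1$ and $a=z$. The first layer computes $w=N(2b+a)=N(2+z)$ and $w'=N(2a+b)=z\bar w$. Since $\operatorname{Re}w>0$, neither $(b,w)$ nor $(a,w')$ is an antipodal pair.

Apply Lemma 8 to the first pair with $r=-2$ and to the second with $r=2$. This gives neurons $y=\bar w^2$ and $y'=z\bar w^2$. From $\bar w^2=(2+\bar z)/(2+z)$ we get $2y+y'=2+\bar z$. Hence

$$\langle a,b\rangle b=\tfrac12(z+\bar z)=\tfrac12(a+2y+y'-2b).\qquad∎$$

### A.2. Carrying scalars

A *signal* is a linear combination of neurons with constant coefficients, and its *size* is the number of terms. Given a signal $v$ of size $K$ and a neuron $b$, apply Lemma 9 to each term. This produces the signal $\langle v,b\rangle b$, of size $O(K)$, with four layers and $O(K)$ neurons.

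Fix a neuron $e_1$. Call a neuron $b$ *proper* if $b\ne-e_1$ a.e. Call a scalar function $g$ of the input *carried* if $ge_1$ is a signal. Carried functions form a vector space that contains the constants. We use two rules.

**(T)** If $b$ is proper, then either of the signals $ge_1$ and $gb$ can be obtained from the other. Indeed, with $m=N(e_1+b)$, the map $v\mapsto2\langle v,m\rangle m-v$ exchanges them.

**(M)** If $g$ is carried and $b,b'$ are proper, then $g\langle b,b'\rangle$ is carried. Use (T) to get $gb$, project onto $b'$, and use (T) again.

Each rule takes $O(1)$ layers. On a signal of size $K$, it uses $O(K)$ neurons and returns a signal of size $O(K)$.

**Lemma 10.** *Let $b_1,\dots,b_p$ be proper neurons, and let $R_1,\dots,R_p$ be rational functions of their inner products. If $v=\sum_jR_jb_j$ is defined and nonzero a.e., then $N(v)$ is a neuron. The number of additional neurons depends only on the functions $R_j$.*

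*Proof.* Multiplying $v$ by the square of a common denominator does not change $N(v)$, so we may assume that the $R_j$ are polynomials. They are carried by (M), and each $R_jb_j$ is a signal by (T). One more neuron normalizes the sum. ∎

### A.3. Proof of Lemma 3

Codes are proper, because $\langle[v],e_1\rangle=(1+\|v\|^2)^{-1/2}>0$. Moreover,

$$v=\frac{[v]}{\langle[v],e_1\rangle}-e_1,\qquad s=\frac{\langle[s],e_2\rangle}{\langle[s],e_1\rangle},\qquad\sqrt{1+s^2}=\frac1{\langle[s],e_1\rangle}.\tag{4}$$

The code of a constant takes one neuron. Consider any other instruction except $N(v)$, and write a scalar result $t$ as $te_2$. By (4), the result is a combination of $e_1$, $e_2$ and the operand codes, with coefficients that are fixed rational functions of their inner products. Adding $e_1$ gives a nonzero vector, and Lemma 10 gives the code.

For $N(v)$, Lemma 10 and (4) give $N(v)$ itself as a neuron. One more neuron gives its code. In particular, a unit vector can be recovered from its code with $O(1)$ neurons. ∎

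## B. Proof of Theorem 1

**Necessity.** Property 1 follows by induction on the layers. For property 2, it suffices to show that $\|v\|$ is constructible whenever $v$ has constructible entries and is nonzero a.e. With $F=\sum_jv_j^2$,

$$(1+F)\|v\|=\Big((2F)^2+\sum_j\big((1-F)v_j\big)^2\Big)^{1/2}.$$

The right side is obtained from $g=2F>0$ by repeated use of $\sqrt{g^2+h^2}=g\sqrt{1+(h/g)^2}$.

**Sufficiency.** The $q_j$ are neurons by (2). Take $e_1=q_1$ and $e_2=q_2$. For $i\ge2$, let $u_i'=N(x_1+x_i)$. The neurons $u_i,u_i',q_j$ are proper, and

$$\frac{L_{ij}}{L_{ii}}=\frac{\langle u_i,q_j\rangle}{\langle u_i,q_i\rangle},\qquad\frac{L_{11}}{L_{ii}}=\frac{\langle u_i',q_1\rangle}{\langle u_i',q_i\rangle}-\frac{L_{i1}}{L_{ii}}.$$

By Lemma 10, the codes of all entries of $\tilde L=L/L_{11}$ are neurons.

Let $\Phi$ be a formula for $f$ as in property 2. The map $(c,\tilde L,O)\mapsto c\tilde LO$ is a diffeomorphism onto the invertible matrices. By Fubini's theorem, there are fixed $c_0$ and $O_0$ such that, for a.e. $\tilde L$, the formula $\Phi$ is defined and equals $f$ at $c_0\tilde LO_0$. Property 1 then gives

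$$f(X)=\phi\,Q=\sum_j\phi_jq_j,\qquad\text{where }\phi=\Phi(c_0\tilde LO_0)\,O_0^\top .$$

The $\phi_j$ are computed by a program from the entries of $\tilde L$, so Lemma 3 gives their codes. By (4) and Lemma 10, $N(\sum_j\phi_jq_j)=f$ is a neuron. ∎

## C. Proof of Corollary 2

For $n=2$, the singular value decomposition shows that $(XX^\top)^{-1/2}X=BN\big(X+|\det X|\,X^{-\top}\big)$. Norms and absolute values are constructible by Appendix B, so Theorem 1 applies.

Let $n\ge3$, and suppose that all rows of $P=(XX^\top)^{-1/2}X$ are neurons. Then the sum of the singular values, $s(X)=\operatorname{Tr}(PX^\top)$, is constructible.

Choose a ball in $\{\det X>0\}$ on which the formula for $s$ is defined. There, all intermediate quantities are analytic, and $s$ lies in a tower of quadratic extensions of the rational function field $\mathbb R(X)$. So the Galois group of its minimal polynomial $p$ is a 2-group.

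Each singular value is integral over $\mathbb R[X]$, so the monic polynomial $p$ has coefficients in $\mathbb R[X]$. The function $s$ is analytic on the connected set $\{\det X>0\}$, so $p(X;s(X))=0$ on that whole set.

Specializing the coefficients of a monic polynomial replaces its Galois group by a subquotient (Lang, 2002, Chapter VII, §2). Therefore $s(X_t\oplus I_{n-3})=s(X_t)+n-3$ has degree a power of two over $\mathbb R(t)$, where

$$X_t=\begin{pmatrix}1&0&0\\t&1&0\\0&t&1\end{pmatrix}.$$

We now compute this degree. The singular values $\sigma_i$ of $X_t$ have product 1. With $s=\sum_i\sigma_i$ and $e=\sum_{i<j}\sigma_i\sigma_j$,

$$s^2-2e=\|X_t\|_F^2=3+2t^2,\qquad e^2-2s=\|X_t^{-1}\|_F^2=3+2t^2+t^4 .$$

Eliminating $e$ and dividing by $s+1$ gives

$$(s-3)(s+1)^2-4t^2(s-1)=0.$$

View the left side as a polynomial in two variables. As a quadratic in $t$, it has coprime coefficients and no root in $\mathbb R(s)$, because $(s-3)/(s-1)$ is not a square. By Gauss's lemma it is irreducible in $\mathbb R[s,t]$, and hence in $\mathbb R(t)[s]$. So $s(X_t)$ has degree 3, a contradiction. ∎

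## D. Proof of Theorem 4

It suffices to produce $n$ orthonormal neurons. Indeed, by the Schur–Horn theorem, for each $d\ge n$ there is a matrix $F\in\mathbb R^{d\times n}$ with unit rows and $F^\top F=(d/n)I_n$. A final layer with weights $F$ then gives $V=0$.

### D.1. A fast program for one block

We use the following result.

**Lemma 11** (Pan, 1992; see also Kaltofen and Pan, 1991). *For each $k$, there is a branch-free arithmetic program of work $k^2\log^{O(1)}(4k)$ and time $\log^{O(1)}(4k)$ that solves every nonsingular real $k\times k$ Toeplitz system.*

The next proof follows Kaltofen and Pan in passing from a Krylov sequence to a Toeplitz system. We use the solution to split a subspace into two orthogonal halves.

**Lemma 12.** *There is a program of work $k^2\log^{O(1)}(4k)$ and time $\log^{O(1)}(4k)$, containing a list of free constants, with the following property. For any linearly independent $y_1,\dots,y_k$ and a.e. choice of the constants, it outputs an orthonormal basis of their span.*

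*Proof.* If $k=1$, output $N(y_1)$. Otherwise, let $\mathcal Y$ be the span and proceed in four steps.

*Mixing.* For a fresh matrix $M$ of constants, compute $b_i=\sum_jM_{ij}y_j$. Let $S$ be the symmetric operator $z\mapsto\sum_i\langle b_i,z\rangle b_i$ on $\mathcal Y$, and put $v=y_1$.

For a.e. $M$, the vectors $v,Sv,\dots,S^{k-1}v$ are linearly independent. Their determinant is a polynomial in $M$, so it suffices to find one $M$ at which it is nonzero. As $M$ varies, $S$ ranges over all positive semidefinite operators on $\mathcal Y$. Any such operator with distinct eigenvalues and no eigenvector orthogonal to $v$ will do.

*Doubling.* For $r=1,2,4,\dots$, maintain the vectors $a_i=S^{r-1}b_i$. Then $S^rz=\sum_i\langle b_i,z\rangle a_i$ costs work $O(k)$ and time $O(\log k)$. Applying $S^r$ to each $a_i$ doubles $r$. Applying it to $v,\dots,S^{r-1}v$ doubles the length of this list. So we obtain $S^jv$ for all $j<2k$ with work $O(k^2\log k)$ and time $O(\log^2k)$.

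*One linear system.* Compute $\mu_j=\langle v,S^jv\rangle$ and solve

$$\sum_{j=0}^{k-2}\mu_{i+j}c_j=\mu_{i+k-1},\qquad0\le i\le k-2.$$

The matrix is the Gram matrix of $v,\dots,S^{k-2}v$, so it is nonsingular. Reversing its columns makes it Toeplitz, and Lemma 11 applies. The vector $w=S^{k-1}v-\sum_jc_jS^jv$ is nonzero and orthogonal to $v,\dots,S^{k-2}v$.

*Splitting.* Compute $w,Sw,\dots,S^{k-1}w$ by doubling. Since $S$ is symmetric,

$$\langle S^iw,S^jv\rangle=\langle w,S^{i+j}v\rangle=\begin{cases}0,&i+j\le k-2,\\ \|w\|^2,&i+j=k-1.\end{cases}$$

The $k\times k$ matrix of these inner products is anti-triangular and nonsingular, so the vectors $S^iw$ are linearly independent. With $h=\lfloor k/2\rfloor$, the lists $(S^jv)_{j<h}$ and $(S^iw)_{i<k-h}$ are therefore bases of orthogonal complements in $\mathcal Y$.

Recurse on the two lists in parallel. There are $O(\log k)$ levels, and the squares of the sizes of all subproblems sum to $O(k^2)$. This gives the stated bounds. ∎

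### D.2. Scheduling the blocks

Let $C_0$ be a large absolute constant. If $d\le C_0n$ or $n$ is bounded, the network of Section 3.1 and the final layer have total depth $3n-1$, which suffices. So assume that $d>C_0n$ and that $n$ is large.

By Lemmas 3 and 12, there is a number $\lambda=\log^{O(1)}n$, with $\lambda\ge\log n$, such that a block of $k\le n$ vectors is orthonormalized with at most $\lambda k^2$ neurons and $\lambda$ layers. Set

$$k=\min\Big\{n,\Big\lfloor\sqrt{d/(2\lambda)}\Big\rfloor\Big\}\ge1,\qquad t=\Big\lfloor\frac d{C_0n}\Big\rfloor\ge1.$$

In $O(1)$ layers, use (2) to make $u_2,\dots,u_n$ orthogonal to $e_1=u_1$. Take $e_2=q_2$, and encode the resulting $n-1$ vectors. These codes, together with $e_1$ and $e_2$, form a state of $n+1\le d/2$ neurons that we copy forward. Split the vectors into at most $2n/k$ blocks of size at most $k$, and process each block in two stages.

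1. Orthonormalize the block. This takes at most $\lambda$ layers. Even if all intermediate neurons are kept until the stage ends, the additional width is at most $\lambda k^2\le d/2$.

2. Replace each vector $y$ in a later block by $N\big(y-\sum_p\langle y,p\rangle p\big)$, where $p$ ranges over the orthonormalized block. Give each $y$ up to $\min\{t,k\}$ accumulators. Each adds at most $\lceil k/t\rceil$ terms, one at a time, and occupies $O(1)$ neurons per layer. Then sum the accumulators along a binary tree. This takes $O(k/t+\log n)$ layers and additional width $O(nt)$, which is at most $d/2$ when $C_0$ is large.

The later vectors remain linearly independent and become orthogonal to all finished blocks. Decoding the final state gives $n$ orthonormal neurons.

For every invertible $X$, the procedure succeeds for a.e. choice of the constants. By Fubini's theorem, some fixed choice succeeds for a.e. $X$. The total depth is

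$$O\Big(\frac{n\lambda}k+\frac nt\Big)=O\Big(\lambda+\frac{n\lambda^{3/2}}{\sqrt d}+\frac{n^2}d\Big)=O\Big(\frac{n^2}d+\lambda^3\Big),$$

where the last step is the AM–GM inequality. ∎

## E. Proof of Theorem 5

Each neuron makes one adaptive linear measurement of $G=XX^\top$. We combine this observation with a standard argument for Gaussian priors (Traub et al., 1988).

### E.1. The input distribution

Set $D=n(n+1)/2$, $K=\ell d$, $m=D-K\ge1$ and $\tau=1/200$. Let $E=\tau(Z+Z^\top)/(2\sqrt n)$, where $Z$ has i.i.d. standard Gaussian entries. In any orthonormal basis of the symmetric matrices, $E$ has i.i.d. $\mathcal N(0,\tau^2/n)$ coordinates. Since the operator norm obeys $\mathbb E\|Z\|\le2\sqrt n$, Markov's inequality gives

$$\mathbb P(\|E\|>1/2)\le1/50.\tag{5}$$

Let $\mu$ be the law of $(I+E)^{1/2}O$ conditioned on $\|E\|\le1/2$, where $O$ is an independent Haar-orthogonal matrix. It has a density and the stated support. The output gap does not depend on $O$, so we take $O=I$ and $G=I+E$.

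### E.2. Two inputs with the same measurements

Number the neurons layer by layer. Before normalization, neuron $j$ equals $w_j^\top X$, and its squared norm is $\rho_j=w_j^\top Gw_j$. By induction, $w_j\in\mathbb R^n$ is a function of $\rho_1,\dots,\rho_{j-1}$. Likewise, $H_\ell=AX$, where $A$ is a function of $\rho_1,\dots,\rho_K$. We extend this recursion to all symmetric $G$ by setting the later $w_j$, and $A$, to zero once some $\rho_i\le0$.

Construct an orthonormal basis $B_1,\dots,B_D$ of the symmetric matrices, with $\xi_j=\langle E,B_j\rangle$, as follows. For $j\le K$, choose $B_j$ as a measurable function of $\xi_1,\dots,\xi_{j-1}$, so that $w_jw_j^\top\in\operatorname{span}(B_1,\dots,B_j)$. Then $\rho_j$ is a function of $\xi_1,\dots,\xi_j$, and the construction can continue. Choose the remaining basis elements as functions of $\xi_1,\dots,\xi_K$.

By successive conditioning, the $\xi_j$ are i.i.d. $\mathcal N(0,\tau^2/n)$. Therefore

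$$E'=\sum_{j\le K}\xi_jB_j-\sum_{j>K}\xi_jB_j$$

has the same law as $E$ and produces the same matrix $A$.

We have $\|E-E'\|_F^2=4\sum_{j>K}\xi_j^2$. The Paley–Zygmund inequality gives $\mathbb P(\chi_m^2\ge m/4)\ge3/16$. Together with (5), this shows that with probability at least $1/8$,

$$\|E\|\le\tfrac12,\qquad\|E'\|\le\tfrac12,\qquad\|E-E'\|_F\ge\tau\sqrt{m/n}.\tag{6}$$

### E.3. Comparing the outputs

Suppose that (6) holds. Let $G'=I+E'$, and let $V$ and $V'$ be the two output gaps. Both outputs have unit Frobenius norm, so $V=\|G^{1/2}A^\top AG^{1/2}-I/n\|_F$. Since $\|G^{-1}\|\le2$, it follows that $\|A^\top A-G^{-1}/n\|_F\le2V$. The same holds for $G'$ and $V'$. Hence

$$\|E-E'\|_F=\big\|G(G'^{-1}-G^{-1})G'\big\|_F\le\tfrac94\cdot2n(V+V').$$

Since $E$ and $E'$ have the same law,

$$\mathbb E_\mu[V]\ge\mathbb E\big[V\,\mathbf 1_{\|E\|\le1/2}\big]\ge\frac12\cdot\frac18\cdot\frac{2\tau\sqrt m}{9n^{3/2}}.\qquad∎$$

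## F. Proof of Theorem 7

### F.1. Squaring the size of the frame

Take $e_1=q_1$ and write $\gamma_{ij}=\langle u_i,u_j\rangle$. Suppose that $q_1,\dots,q_k$ are available, with $k\ge2$, and let $k'=\min\{k^2,n\}$. We compute $q_1,\dots,q_{k'}$ in $O(1)$ further layers. Starting from $k=2$ and ending with the final layer of Appendix D then proves (a).

*Sums of squares.* Let $g_1,\dots,g_p$ be positive carried functions, with $p\le k$. By (T), $v=\sum_jg_jq_j$ is a signal. The neuron $N(v)$ is proper and $v=\|v\|N(v)$. So (T) shows that $(\sum_jg_j^2)^{1/2}$ is carried. Four rounds of this step handle up to $k^4$ terms.

*Linear forms.* For $i\ne j$, the neurons $N(u_i\pm u_j)$ are proper by linear independence, so $\|u_i\pm u_j\|$ is carried by (T). Let $s=\sum_{i<j\le k'}\lambda_{ij}\gamma_{ij}$, where $\sum|\lambda_{ij}|=1$. Then

$$1\pm s=\sum_{i<j\le k'}\frac{|\lambda_{ij}|}2\,\big\|u_i\pm\operatorname{sgn}(\lambda_{ij})u_j\big\|^2.$$

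There are at most $k^4$ nonzero terms, so $\sqrt{1+s}$ and $\sqrt{1-s}$ are carried after $O(1)$ layers.

*Polynomials.* Write $s=\cos\theta$ with $0<\theta<\pi$. The neuron $N(\sqrt{1+s}\,q_1+\sqrt{1-s}\,q_2)$ makes the angle $\theta/2$ with $q_1$. Multiply this angle by $2r$ using Lemma 8, and project onto $q_1$. This carries the Chebyshev polynomial $T_r(s)=\cos r\theta$ at a depth independent of $r$.

Powers of linear forms span all polynomials, and so the functions $T_r(s)$ do as well. Running finitely many copies of the construction in parallel, we carry any polynomial in $(\gamma_{ij})_{i<j\le k'}$ after $O(1)$ layers.

*Gram–Schmidt.* For $i\le k'$, let $\Delta_{ij}$ be the $(i,j)$ cofactor of the leading $i\times i$ block of $(\gamma_{ij})$. The vector $\sum_{j\le i}\Delta_{ij}u_j$ is orthogonal to $u_1,\dots,u_{i-1}$ and has positive inner product with $u_i$. It is thus a positive multiple of $q_i$. The cofactors are carried, so this vector is a signal by (T). One more layer gives $q_i$. ∎

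### F.2. Bounded depth

We use the following lower bound. The product-depth of an arithmetic circuit is the largest number of product gates on a path, and gates may have unbounded fan-in.

**Lemma 13** (Limaye et al., 2021). *For each fixed $\Delta$, there is $\delta>0$ with the following property. In characteristic zero, for $r\le(\log m)/100$, any arithmetic circuit of product-depth $\Delta$ that computes an entry of a product of $r$ generic $m\times m$ matrices has size $m^{\Omega(r^\delta)}$.*

Take a network of fixed depth $\ell$ with $V(H_\ell)=0$ a.e., and an invertible $X_0$ at which it is defined. Replacing $W_0$ by $W_0X_0$, we may assume that it is defined near $X=I$. By continuity, $V(H_\ell)=0$ throughout a neighborhood of $I$. With $XX^\top=I-E$, we have $H_j=A_jX$, where

$$A_0=I,\qquad A_{j+1}=\frac1{\sqrt d}\,\mathrm{diag}\big(W_jA_j(I-E)A_j^\top W_j^\top\big)^{-1/2}W_jA_j.$$

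Orthogonality of the output means that $nA_\ell^\top A_\ell=(I-E)^{-1}$ for all small symmetric $E$.

Let $r=\lfloor\sqrt{\log n}\rfloor$. As in the elimination of divisions by Strassen (1973), replace each inverse square root by its Taylor polynomial of degree $r$, centered at the value of its argument at $E=0$. This gives an arithmetic circuit of product-depth $O(\ell)$, size $(nd)^{O(1)}$ and degree $r^{O(\ell)}$. Its output agrees with $(I-E)^{-1}$ through degree $r$.

Evaluating this circuit at $r^{O(\ell)}$ scalar multiples of $E$ and interpolating extracts the homogeneous part $E^r$. The product-depth remains $O(\ell)$, and the size remains $(nd)^{O(1)}$.

Finally, take $E$ to be block tridiagonal, padded with zeros, with $r+1$ zero diagonal blocks of size $m=\lfloor n/(r+1)\rfloor$ and superdiagonal blocks $M_1,\dots,M_r$. The $(1,r+1)$ block of $E^r$ is $M_1\cdots M_r$. Lemma 13 gives $(nd)^{O(1)}\ge m^{\Omega(r^\delta)}$, and hence $d\ge n^{\omega(1)}$. ∎
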